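\documentclass[10pt,notitlepage,nofootinbib,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtcolorbox{resultbox}{colback=blue!4,colframe=blue!50!black,breakable}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathds{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}

\begin{document}

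\title{Universal quantum resource distillation\\ with logarithmic loss in expected yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operations that generate almost no resource can distil an unknown quantum state at the same asymptotic rate as a known one, namely the regularised relative entropy of resource $D^\infty(\rho\|\cS)$. Equality of rates still leaves room for a loss of $o(n)$ on $n$ copies. Here we show that the loss in expected yield is at most logarithmic. Suppose that the free states of $d$-dimensional systems form closed convex sets, include a full-rank state, and are stable under tensor products and permutations. Then one variable-length protocol, generating robustness at most $\eta$, turns $\rho^{\otimes n}$ into exact resource units, such as ebits, whose expected number is at least $nD^\infty(\rho\|\cS)-\frac{d^2-1}{2}\log n-\log\frac1\eta-O(1)$ for every $\rho$. The coefficient of $\log n$ is the best possible for this class of theories. A coherent version of the protocol can be undone exactly, given $O(\log(n/\eta))$ extra units and a resource-free memory of $O(\log n)$ qubits. Without permutation stability, the yield bound holds with one more $\log n$. Under all five Brand\~ao--Plenio axioms we also treat targets that depend on the unknown input. None of this needs the tomographic assumption of [Lami, Regula, and Takagi, arXiv:2605.15174]. The results rest on a finite-size form of their composite generalised quantum Stein's lemma, in which one observable serves all input states and all rates.
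\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Resource distillation from unknown states}

How much pure resource can be drawn from a noisy state, and how well can that state be told apart from the states with no resource? In their basic forms these questions were answered separately, by entanglement concentration~\cite{BBPS} and by the quantum Stein's lemma~\cite{HP,ON}. Brand\~ao and Plenio saw that they become one question if every operation that generates asymptotically no resource is allowed~\cite{BP-rev,BP-Stein,BG}. The common answer is the regularised relative entropy $D^\infty(\rho\|\cS)$ from the free states $\cS$. The testing statement behind this, the generalised quantum Stein's lemma, was proved by Hayashi and Yamasaki~\cite{HY} and by Lami~\cite{Lami}, after a gap had been found in the first argument~\cite{gap}.

These tests and protocols are built for a given $\rho$. Lami, Regula, and Takagi~\cite{LRT} removed that dependence. Under the five Brand\~ao--Plenio axioms, they showed that copies of an unknown $\rho\in\cR_1$ can be tested against $\cS$ with exponent $\inf_{\rho\in\cR_1}D^\infty(\rho\|\cS)$. They deduced universal distillation at the optimal rate, assuming further that some tomographically complete measurement is compatible with $\cS$, in the sense that conditioning on its outcomes preserves free states.

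Two later works are especially close to ours. Girardi, Lee, Hayashi, and Lami~\cite{GLHL} covered Wasserstein almost i.i.d.\ sources. They also replaced the permutation and partial trace axioms by stability under resetting one site to a full-rank free state. Bergh and LaRacuente~\cite{BL} found the largest permutation-closed class of sources that one test can serve. They also obtained variable-rate distillation of resource units, under a measure-and-prepare condition, from a statistic built out of weak Schur sampling and one permutation-invariant free state. Other extensions of the null hypothesis appear in~\cite{MSR,SS}, and finite-size bounds for a known state in~\cite{GL}. Optimal universal rates are also known for LOCC distillation~\cite{TWMAH,TMGL} and in thermodynamics~\cite{WT,Faist}.

\subsection*{Summary of results}

For general resource theories, the universal distillation theorems just described concern the leading order in $n$. Much finer statements exist for compression, where universality costs $\frac{d^2-1}{2}\log n$ qubits~\cite{Hayashi-univ}, and for pure entangled states, which can be concentrated universally into a random number of exact ebits~\cite{MH}. We prove statements of this precision for mixed states in general resource theories.

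\begin{itemize}[leftmargin=12pt]
\item \emph{Testing} (Theorem~\ref{thm:obs}). One observable gives tests at all rates. Its mean on $\rho^{\otimes n}$ is at least $nD^\infty(\rho\|\cS)-O(\log n)$, uniformly in $\rho$. This needs only closed convex free sets, a full-rank free state, and stability under tensor products. The composite Stein's lemma follows whenever $D^\infty$ is continuous on the closure of $\cR_1$, and we show that it can fail otherwise.

\item \emph{Distillation} (Theorem~\ref{thm:dist}). The same three assumptions give universal distillation of any target with positive $D^\infty$ at the optimal rate. For unit targets the outputs are exact. If the free sets are also closed under permutations and robustness $\eta$ may be generated, the expected loss on states of rank $r$ is at most
\begin{equation}
\frac{2dr-r^2-1}{2}\,\log n+\log\frac1\eta+O(1).
\end{equation}
For each $r$, this coefficient is optimal in the theory of athermality. A logarithmic loss is unavoidable for entanglement as well.

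\item \emph{Reversal} (Theorems~\ref{thm:rev} and~\ref{thm:target}). With permutation stability, coherent distillation of units can be undone exactly, using logarithmically many extra units and memory qubits. Under all five axioms, any channel that maps $\rho^{\otimes n}$ close to $\omega^{\otimes\lfloor Rn\rfloor}$ can be made asymptotically resource non-generating, at once for all pairs for which $D^\infty(\rho)$ exceeds $RD^\infty(\omega)$ by a fixed margin. Neither state need be known.
\end{itemize}

The logarithmic bounds concern the expected yield. For its fluctuations we claim only $o(n)$. We do not determine the optimal coefficient for entanglement, or for theories without permutation stability. We make no claim of computational efficiency, and we do not study the correlated source classes of~\cite{GLHL,BL}.

\section*{Hypothesis testing and free operations}

Let $\cH$ have finite dimension $d\ge2$. Logarithms are in base $2$, and $x_+=\max\{x,0\}$. For a sequence $\cS=(\cS_n)_n$ of sets of states on $\cH^{\otimes n}$, the Brand\~ao--Plenio axioms are:
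\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item each $\cS_n$ is closed and convex;
\item $\cS_1$ contains a state $\tau\ge c\id$ with $c>0$;
\item $\cS$ is closed under tensor products;
\item $\cS$ is closed under permutations of the sites;
\item $\cS$ is closed under partial traces.
\end{enumerate}
We always assume (A1)--(A3), which are the hypotheses of~\cite{HY}. Put $D(X\|\cS_n)=\min_{\sigma\in\cS_n}\Tr X(\log X-\log\sigma)$. By subadditivity,
\begin{equation}\label{eq:reg}
D^\infty(\rho\|\cS)\coloneqq\lim_{n\to\infty}\tfrac1nD(\rho^{\otimes n}\|\cS_n)=\inf_n\tfrac1nD(\rho^{\otimes n}\|\cS_n).
\end{equation}
This function of $\rho$ is continuous if resetting any one site to $\tau$ preserves $\cS_n$~\cite[Corollary~7]{GLHL}. In particular, it is continuous under (A1)--(A5).

For a non-empty set $\cR_1$ of states on $\cH$, the optimal type II error is
\begin{equation}
\beta_\e(\cR_n^{\rm iid}\|\cS_n)\coloneqq\min\Big\{\max_{\sigma\in\cS_n}\Tr\sigma T:\ 0\le T\le\id,\ \ \Tr\rho^{\otimes n}T\ge1-\e\ \ \forall\rho\in\cR_1\Big\}.
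\end{equation}
When $\cR_1=\{\rho\}$ we write $D_H^\e(\rho^{\otimes n}\|\cS_n)$ for $-\log\beta_\e$. The symbols $\E_\rho$ and $\Pr_\rho$ refer to measurements on $\rho^{\otimes n}$, and $\{L\le\ell\}$ is a spectral projector of $L$. We write
\begin{equation}
q_r\coloneqq2dr-r^2-1\le d^2-1
\end{equation}
for the dimension of the manifold of states of rank $r$.

A channel $\Lambda$ is \emph{$\eta$-resource non-generating} ($\eta$-RNG) if for every free input $\sigma$ there is a free output $\sigma'$ with $\Lambda(\sigma)\le(1+\eta)\sigma'$. In other words, it generates generalised robustness at most $\eta$. A sequence of $\eta_n$-RNG channels with $\eta_n\to0$ is \emph{asymptotically resource non-generating} (ARNG).

\section*{Main result \#1: one observable for all composite i.i.d.\ tests}

Instead of choosing a test for each $\cR_1$, $\e$, and rate, we measure an observable whose value says how strongly the free states have been ruled out.

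\begin{resultbox}
\begin{thm}\label{thm:obs}
Let $\cS$ satisfy (A1)--(A3). Set $\kappa=0$ if (A4) also holds, and $\kappa=1$ otherwise. There are a constant $C=C(d,c)$ and Hermitian operators $L_n$ on $\cH^{\otimes n}$ with the following properties.
\begin{enumerate}[(a)]
\item $\Tr\sigma\,2^{L_n}\le1$ for all $\sigma\in\cS_n$.
\item For every $n$ and every state $\rho$ of rank $r$,
\begin{equation}\label{eq:mean}
\E_\rho L_n\ge D(\rho^{\otimes n}\|\cS_n)-\Big(\frac{q_r}{2}+\kappa\Big)\log(n+1)-C.
\end{equation}
\item If $\cK$ is a compact set of states and the restriction of $D^\infty(\cdot\|\cS)$ to $\cK$ is continuous, then
\begin{equation}
\lim_{n\to\infty}\ \sup_{\rho\in\cK}\ \E_\rho\big|\tfrac1nL_n-D^\infty(\rho\|\cS)\big|=0.
\end{equation}
\item If (A4) holds, then for every $n$, every $\rho$ of rank $r$, and all $\e,\delta\in(0,1)$,
\begin{equation}
\Pr\nolimits_\rho\Big[L_n\le D_H^\e(\rho^{\otimes n}\|\cS_n)-\frac{q_r}{2}\log(n+1)-2\log\frac1\delta-C\Big]\le\e+2\delta.
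\end{equation}
\end{enumerate}
\end{thm}
\end{resultbox}

In (c), a single state is always an admissible $\cK$. Under (A1)--(A5), so is the whole state space.

To recover the composite Stein's lemma, suppose that $D^\infty$ is continuous on the closure of $\cR_1$, and take $R<\inf_{\rho\in\cR_1}D^\infty(\rho\|\cS)$. By (a) and Markov's inequality, the test $\{L_n>nR\}$ has type II error at most $2^{-nR}$. By (c), its type I error vanishes uniformly on $\cR_1$. The strong converse for a single state~\cite{HY} gives the opposite bound, so
\begin{equation}\label{eq:stein}
\lim_{n\to\infty}-\frac1n\log\beta_\e(\cR_n^{\rm iid}\|\cS_n)=\inf_{\rho\in\cR_1}D^\infty(\rho\|\cS)\qquad\forall\,\e\in(0,1).
\end{equation}
This contains~\cite[Theorem~1]{LRT} and its compound i.i.d.\ extension in~\cite{GLHL}. Proposition~\ref{prop:counter} shows that the continuity hypothesis cannot simply be dropped. The quasi-concavity bound of~\cite{LRT} already gives a logarithmic penalty for a test adapted to $\cR_1$ and $\e$. In (d), the same measurement competes with the best test for each state and each error level.

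The construction is explicit under (A4). We choose a full-rank state $\zeta_n$ that commutes with all permutation-invariant operators and dominates every rank-$r$ power $\rho^{\otimes n}$ up to a factor $O(n^{q_r/2})$. We then take the permutation-invariant free state $\sigma_n^\star$ that minimises $D(\zeta_n\|\cdot)$, and set
\begin{equation}\label{eq:L}
L_n=\log\zeta_n-\log\sigma_n^\star .
\end{equation}
This has the form of the statistic of Bergh and LaRacuente~\cite{BL}. What matters here is the choice of the two states: (a) is exactly the optimality condition for $\sigma^\star_n$, so the composite alternative adds nothing to the loss in (b). Classically, this is the construction of an e-variable by reverse information projection~\cite{Li,GHK}. Without (A4) we use a minimax argument instead.

For (c), the strong converse stops $L_n$ from exceeding $nD^\infty$ by much, and (b) stops its mean from falling far below $nD^\infty$. Hence $L_n$ concentrates. Playing a strong converse against a relative entropy in this way is the mechanism of the proof in~\cite{HY}. Full proofs are in the Appendix.

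We record two facts for later use. Applying (a) to $\tau^{\otimes n}$ gives
\begin{equation}\label{eq:J}
L_n\le J\id,\qquad J\coloneqq\lceil n\log(1/c)\rceil.
\end{equation}
Under (A4), $L_n$ is permutation invariant, and Proposition~\ref{prop:sym} provides $b_n\le\mathrm{poly}(n)$ such that, for all permutation-invariant states $X$ and all real $\ell$,
\begin{equation}\label{eq:sym}
\Tr XL_n\ge D(X\|\cS_n)-\log b_n,\qquad \{L_n\le\ell\}\,X\,\{L_n\le\ell\}\le b_n2^{\ell}\sigma_n^\star .
\end{equation}

\section*{Main result \#2: the cost of universal distillation}

A protocol that does not know its input has to choose the length of its output. Let the output systems $\cH'$ be finite dimensional, with free states $\cS'$; the case $\cS'=\cS$ is allowed. The output register is a finite direct sum $\cB=\bigoplus_{m\ge0}\cH'^{\otimes m}$. Its free states are the mixtures of elements of the sets $\cS'_m$, where the one-dimensional summand $m=0$ is free. An \emph{instrument} is a channel with block-diagonal output, and $M$ denotes its random output length.

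We call a pure state $u$ on $\cH'$ a \emph{unit} if, for all $m$, the state $u_m\coloneqq u^{\otimes m}$ satisfies
\begin{equation}\label{eq:unit}
u_m\le2^m\sigma\ \text{ for some }\sigma\in\cS'_m,\qquad \Tr u_m\sigma\le2^{-m}\ \text{ for all }\sigma\in\cS'_m .
\end{equation}
Examples are the ebit $\Phi_+$ for entanglement, $|+\rangle$ for coherence, and a pure qubit when $\id/2$ is the free state. The \emph{yield} of a channel $\Lambda$ into $\cB$ on an input $X$ is
\begin{equation}
Y_\Lambda(X)\coloneqq\sum_mm\Tr u_m\Lambda(X).
\end{equation}
For an instrument with exact outputs this is the mean of $M$. The definition also covers imperfect protocols, and so do the converse bounds below.

\begin{resultbox}
\begin{thm}\label{thm:dist}
Let $\cS$ and $\cS'$ satisfy (A1)--(A3), and let $\kappa$ and $C$ be as in Theorem~\ref{thm:obs}.
\begin{enumerate}[(a)]
\item Let $D^\infty(\omega\|\cS')>0$. There are $\e_n\to0$ and an ARNG sequence of instruments whose output, given $M$, is within trace distance $\e_n$ of $\omega^{\otimes M}$, and for which
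\begin{equation}
\E_\rho\left|\frac Mn-\frac{D^\infty(\rho\|\cS)}{D^\infty(\omega\|\cS')}\right|\longrightarrow0\qquad\text{for every }\rho .
\end{equation}
The convergence is uniform on every set $\cK$ as in Theorem~\ref{thm:obs}(c).

\item Let $u$ be a unit and $\eta\in(0,1]$. For every $n$ there is an $\eta$-RNG instrument that outputs exactly $u^{\otimes M}$ and satisfies, for all $r$ and all $\rho$ of rank $r$,
\begin{equation}\label{eq:yield}
\E_\rho M\ge D(\rho^{\otimes n}\|\cS_n)-\Big(\frac{q_r}{2}+\kappa\Big)\log(n+1)-\log\frac1\eta-C-1.
\end{equation}
No $\eta$-RNG channel, even one designed for $\rho$, has yield above $D(\rho^{\otimes n}\|\cS_n)+\log3$.

\item Let $u$ be a unit and let $\Lambda$ be $\eta$-RNG with $\eta\le1$. If $\cS_n=\{\tau^{\otimes n}\}$, then for each $r\le d$ some state $\rho$ of rank $r$ has
\begin{equation}\label{eq:sharp}
Y_\Lambda(\rho^{\otimes n})\le nD^\infty(\rho\|\cS)-\frac{q_r}{2}\log n+C',
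\end{equation}
where $C'$ depends only on $d$. If $\cS=\SEP$ on $\mathbb C^{d_A}\otimes\mathbb C^{d_A}$, then~\eqref{eq:sharp} holds for some $\rho$ with $d_A(d_A-1)$ in place of $q_r$.

\item For entanglement distillation there is an exactly non-entangling instrument that outputs $\Phi_+^{\otimes M}$ except with probability $1/n$. Its yield on every $\rho$ of rank $r$ is at least $D(\rho^{\otimes n}\|\SEP_n)-(q_r/2+2)\log n-O(1)$, where the constant depends only on $d$.
\end{enumerate}
\end{thm}
\end{resultbox}

By~\eqref{eq:reg}, the lower bounds remain true with $nD^\infty(\rho\|\cS)$ in place of $D(\rho^{\otimes n}\|\cS_n)$. Since $\eta$ may tend to zero arbitrarily slowly, (b) gives an ARNG protocol with loss $(q_r/2+\kappa+o(1))\log n$.

Part (a) gives the rate of~\cite[Theorem~2]{LRT} without (A4), (A5), or a compatible measurement. The last of these is not implied by the five axioms. To see this, let $\cS_n$ be the convex hull of the permuted tensor products of the qubit state $\id/2$ and the two-site state $\Phi_+$. Then (A1)--(A5) hold. Every free state has overlap at most $2^{-n/2}$ with $|0\rangle^{\otimes n}$, so $D^\infty(|0\rangle\langle0|\,\|\cS)\ge1/2$. But an effect $F$ on one half of $\Phi_+$ leaves the state $F^T/\Tr F$, which is free only if $F\propto\id$.

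\begin{proof}
The protocols in (a) and (b) measure $L_n$ and, on outcome $x$, prepare a state of length $M(x)$. Suppose that, whenever $M(x)\ge1$, the prepared state is at most $\eta2^x$ times a free state. On a free input $\sigma$, the output is then bounded by a non-negative combination of free states with total weight at most $1+\eta\Tr\sigma2^{L_n}\le1+\eta$. Such a protocol is therefore $\eta$-RNG.

\emph{(a)} Put $\Delta=D^\infty(\omega\|\cS')$. There are states $\widetilde\omega_m$ and $\sigma_m\in\cS'_m$ with
\begin{equation}
\widetilde\omega_m\le2^{g_m}\sigma_m,\qquad g_m=m\Delta+o(m),\qquad\|\widetilde\omega_m-\omega^{\otimes m}\|_1\to0 .
\end{equation}
This is the standard dilution bound~\cite{BP-Stein}. It follows from the asymptotic equipartition property of the smooth max-relative entropy~\cite{Tomamichel}, applied to $\omega^{\otimes k}$ and its closest free state with $k$ growing slowly, and so uses only (A1)--(A3).

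Take $\eta=1/n$. Let $M(x)$ be the largest $m\ge\sqrt n$ with $g_m\le x-\log n$, and prepare $\widetilde\omega_{M(x)}$. If there is no such $m$, set $M(x)=0$. The error is at most $\sup_{m\ge\sqrt n}\|\widetilde\omega_m-\omega^{\otimes m}\|_1$, which tends to zero. Moreover, $M(x)=x_+/\Delta+o(n)$ uniformly in $x\le J$. The claim follows from~\eqref{eq:J} and Theorem~\ref{thm:obs}(c).

\emph{(b)} Let $M(x)=\lfloor x+\log\eta\rfloor_+$ and prepare $u_{M(x)}$. This is $\eta$-RNG by~\eqref{eq:unit}, and~\eqref{eq:mean} gives~\eqref{eq:yield}.

For the converse, measure the output of an $\eta$-RNG channel $\Lambda$ with the projectors $u_m$, $m\ge1$, and assign the outcome $0$ to their complement. Let $p$ and $p'$ be the outcome distributions for inputs $X$ and $\sigma\in\cS_n$. By~\eqref{eq:unit}, $\sum_m2^mp'(m)\le1+(1+\eta)\le3$. Jensen's inequality and data processing give, for every state $X$,
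\begin{equation}\label{eq:conv}
Y_\Lambda(X)=\sum_mm\,p(m)\le D(p\|p')+\log\sum_m2^mp'(m)\le D(X\|\sigma)+\log3 .
\end{equation}

\emph{(c)} Let $(\rho_\theta)$ be a $q$-parameter family as in Lemma~\ref{lem:holevo}, supported within the support of a free state $\sigma_1$. Apply~\eqref{eq:conv} to the uniform average $X=\int\rho_\theta^{\otimes n}\,d\theta$ and to $\sigma_1^{\otimes n}$. The yield is linear in $X$, so
\begin{equation}\label{eq:avg}
\int Y_\Lambda(\rho_\theta^{\otimes n})\,d\theta\le n\int D(\rho_\theta\|\sigma_1)\,d\theta-\chi_n+\log3 ,
\end{equation}
where the Holevo quantity satisfies $\chi_n\ge\frac q2\log n-O(1)$ by that lemma. Its rank-$r$ family, with $\sigma_1=\tau$, proves~\eqref{eq:sharp}.

For entanglement, take $\rho_\theta=\sum_{ij}G_{ij}|ii\rangle\langle jj|$, where $G$ is Hermitian with $G_{ii}=1/d_A$. The parameters are the real and imaginary parts of the $G_{ij}$ with $i<j$, in a small cube around zero. Thus $q=d_A(d_A-1)$. Let $\sigma_1=\rho_0$, so that $D(\rho_\theta\|\sigma_1)=\log d_A-S(\rho_\theta)$. For unit vectors $a,b$ on the two parties' $n$-copy spaces,
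\begin{equation}
\langle a\otimes b|\rho_\theta^{\otimes n}|a\otimes b\rangle\le d_A^{-n}\Big(\sum_{\mathbf i}|a_{\mathbf i}b_{\mathbf i}|\Big)^2\le d_A^{-n}.
\end{equation}
Hence $\log(d_A^n\rho_\theta^{\otimes n})$, with value $-\infty$ off the support, has property (a) of Theorem~\ref{thm:obs}. Used in the protocol of (b), it gives yield at least $nD(\rho_\theta\|\sigma_1)-\log(1/\eta)-1$. Together with~\eqref{eq:conv}, this shows that $D^\infty(\rho_\theta\|\SEP)=D(\rho_\theta\|\sigma_1)$. Now apply~\eqref{eq:avg}.

\emph{(d)} With probability $1-1/n$, run (b) with $\eta=1/(nJ)$. Otherwise choose $m\in\{1,\dots,J\}$ uniformly and output $(\id-\Phi_+^{\otimes m})/(4^m-1)$. On a separable input, each block $m\in\{1,\dots,J\}$ of the output is isotropic. Its trace is at least $\eta$, and its weight on $\Phi_+^{\otimes m}$ is at most $\eta2^{-m}$. Its singlet fraction is thus at most $2^{-m}$, so it is separable~\cite{Horodecki}. The yield is smaller than in (b) by at most $J/n=O(1)$.
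\end{proof}

The proof of (c) shows that a protocol designed for one of the entangled states $\rho_\theta$ loses at most $\log(1/\eta)+1$. The same holds for every $\rho$ when $\cS_n=\{(\id/d)^{\otimes n}\}$, using the observable $\log(d^n\rho^{\otimes n})$. In these cases the whole $\log n$ term is due to not knowing the state.

\section*{Main result \#3: universal reversal and unknown targets}

For known states, the Brand\~ao--Plenio theory lets us turn the distillate back into the input. For unknown states the distillate alone cannot suffice, since it does not say which state to rebuild. We therefore keep a small memory $\cU$ that carries no resource. The free states on $\cU\otimes\cB$ are the mixtures of products of an arbitrary state of $\cU$ with a free state of $\cB$. For entanglement, $\cU$ is a register in Alice's laboratory.

\begin{resultbox}
\begin{thm}\label{thm:rev}
Let $\cS$ satisfy (A1)--(A4), let $u$ be a unit of $\cS'$, and let $n\ge2$ and $\eta\in(0,1]$. There are a memory $\cU$ of $O(\log n)$ qubits, an integer $k=O(\log(n/\eta))$, and $\eta$-RNG channels $\Enc$ from $\cH^{\otimes n}$ to $\cU\otimes\cB$ and $\Dec$ in the other direction, such that for every permutation-invariant state $X$:
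\begin{enumerate}[(a)]
\item $\Enc(X)$ is supported on $\cU\otimes\mathrm{span}\{|u_m\rangle\}_m$, and its mean number of units is at least $D(X\|\cS_n)-O(\log(n/\eta))$;
\item appending $k$ units to $\Enc(X)$ and applying $\Dec$ returns $X$ exactly.
\end{enumerate}
The implied constants depend only on $d$ and $c$.
\end{thm}
\end{resultbox}

That a permutation-invariant state fits into $O(\log n)$ qubits is well known~\cite{YCE}. The content of the theorem is that both channels are almost free: the units released on the way in pay for the way back, up to $k$. The number of units is kept in superposition, because measuring it could disturb $X$.

\begin{proof}
Write $\cH^{\otimes n}=\bigoplus_\lambda\cU_\lambda\otimes\cV_\lambda$ with block projectors $\Pi_\lambda$, as in Appendix~\ref{app:A}, and set $\cU=\bigoplus_\lambda\cU_\lambda$. Define the channels
\begin{equation}
\cC(X)=\bigoplus_\lambda\Tr_{\cV_\lambda}\Pi_\lambda X\Pi_\lambda,\qquad\cC'(Z)=\bigoplus_\lambda Z_{\lambda\lambda}\otimes\frac{\id}{\dim\cV_\lambda}.
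\end{equation}
Then $\cC'\circ\cC$ fixes every permutation-invariant operator. Since $L_n=\bigoplus_\lambda L_\lambda\otimes\id$, it induces the observable $\widetilde L=\bigoplus_\lambda L_\lambda$ on $\cU$. Put $\xi=\eta^2/(9J)$. For $0\le m\le J$, let $P_m$ project onto the eigenvalues $x$ of $\widetilde L$ with $\lfloor x+\log\xi\rfloor_+=m$. By~\eqref{eq:J} these projectors sum to $\id$. With the isometries $V_j=\sum_mP_m\otimes|u_{m+j}\rangle$, define
\begin{equation}
\Enc(X)=V_0\,\cC(X)V_0^\dagger,\qquad\Dec(W)=\cC'(V_k^\dagger WV_k)+\Tr\big[(\id-V_kV_k^\dagger)W\big]\,\sigma_n^\star .
\end{equation}
Appending $k$ units turns $V_0$ into $V_k$, which proves (b). The mean number of units is at least $\Tr XL_n+\log\xi-1$, so (a) follows from~\eqref{eq:sym}.

To check that the channels are $\eta$-RNG we use the Cauchy--Schwarz inequality
\begin{equation}\label{eq:CS}
\Big(\sum_mA_m\Big)Z\Big(\sum_mA_m\Big)^\dagger\le\Big(\sum_mt_m\Big)\sum_mt_m^{-1}A_mZA_m^\dagger\qquad(Z\ge0,\ t_m>0).
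\end{equation}
For $\sigma\in\cS_n$, put $p_m=\Tr P_m\cC(\sigma)$ and $t_m=\sqrt{2^mp_m}$, omitting the terms with $p_m=0$. Theorem~\ref{thm:obs}(a) gives $\sum_{m\ge1}t_m^2\le\xi$, so $\sum_mt_m\le1+\sqrt{J\xi}=1+\eta/3$. By~\eqref{eq:unit}, $P_m\cC(\sigma)P_m\otimes u_m$ is at most $t_m^2$ times a free state. By~\eqref{eq:CS}, $\Enc(\sigma)$ is then at most $(\sum_mt_m)^2\le1+\eta$ times a free state.

Now let $W$ be free, and put $Z=V_k^\dagger WV_k$ and $y_m=\Tr P_mZ$. By~\eqref{eq:unit},
\begin{equation}\label{eq:kraft}
\sum_m2^{m+k}y_m\le\sum_m2^{m+k}\Tr W(\id\otimes u_{m+k})\le1 .
\end{equation}
The operator $\cC'(P_mZP_m)$ is positive and permutation invariant, has trace $y_m$, and is supported on $\{L_n\le m+1-\log\xi\}$. Using~\eqref{eq:CS} with equal weights, and then~\eqref{eq:sym} and~\eqref{eq:kraft}, we get
\begin{equation}
\cC'(Z)\le(J+1)\sum_my_m\,b_n\frac{2^{m+1}}{\xi}\,\sigma_n^\star\le\frac{2(J+1)b_n}{\xi\,2^k}\,\sigma_n^\star .
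\end{equation}
The choice $k=\lceil\log\frac{2(J+1)b_n}{\xi\eta}\rceil$ gives $\Dec(W)\le(1+\eta)\sigma_n^\star$.
\end{proof}

The decoder uses freeness only through~\eqref{eq:kraft}. For ebits, this inequality holds for every separable state when Alice keeps $\cU$ and the label $m$.

We finally allow the target to vary with the input. Quantum mechanics alone forbids some such tasks, for instance cloning. The next theorem shows that, once the entropic condition holds with a margin, restricting to ARNG operations adds no further obstacle.

\begin{resultbox}
\begin{thm}\label{thm:target}
Let $\cS$ and $\cS'$ satisfy (A1)--(A5), let $R>0$, and write $n'=\lfloor Rn\rfloor$. There are $\gamma_n,\e_n\to0$ with the following property. For every $n\ge1/R$ and every channel $\Lambda$ from $\cH^{\otimes n}$ to $\cH'^{\otimes n'}$, there is a $\frac1n$-RNG channel $\widehat\Lambda$ such that
\begin{equation}
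\tfrac12\big\|\widehat\Lambda(\rho^{\otimes n})-\omega^{\otimes n'}\big\|_1\le\tfrac12\big\|\Lambda(\rho^{\otimes n})-\omega^{\otimes n'}\big\|_1+\e_n
\end{equation}
for all pairs $(\rho,\omega)$ with $D^\infty(\rho\|\cS)\ge R\,D^\infty(\omega\|\cS')+\gamma_n$.
\end{thm}
\end{resultbox}

The condition $D^\infty(\rho\|\cS)\ge RD^\infty(\omega\|\cS')$ is necessary for vanishing error even when both states are known~\cite{BP-rev,BG}. As an example, take $R\le1$ and any channel $\mathcal N$, however much resource it generates. Then one ARNG sequence maps $\rho^{\otimes n}$ to $\mathcal N(\rho)^{\otimes n'}$ with vanishing error for every $\rho$ with $D^\infty(\rho\|\cS)>RD^\infty(\mathcal N(\rho)\|\cS')$. We do not require correlations with a reference system to be preserved; for universal implementations of processes in thermodynamics, see~\cite{Faist}.

\begin{proof}
Let $L'$, $\sigma'^\star$, and $b'$ be the objects in~\eqref{eq:sym} for $\cS'_{n'}$. By Theorem~\ref{thm:obs}(c) there is $t=t_n\ge1$, with $t=o(n)$, that bounds both $\E_\rho|L_n-nD^\infty(\rho\|\cS)|$ and $\E_\omega|L'-n'D^\infty(\omega\|\cS')|$ for all $\rho$ and $\omega$. Set
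\begin{equation}
w=\sqrt{nt},\qquad k=\log(nb'),\qquad\gamma_n=(2w+k)/n,\qquad\e_n=3\sqrt{t/w}.
\end{equation}
Let $\cT$ be the average over permutations and $Q_\ell=\{L'\le\ell\}$. By~\eqref{eq:sym}, the channel
\begin{equation}
\cG_\ell(Z)=Q_\ell\cT(Z)Q_\ell+\Tr[(\id-Q_\ell)Z]\,\sigma'^\star
\end{equation}
satisfies $\cG_\ell(Z)\le(1+b'2^\ell)(\Tr Z)\,\sigma'^\star$ for all $Z\ge0$.

We measure $L_n$ gently by using randomly placed bins, as in~\cite{BHL}. For $s$ uniform in $[0,w)$ and $\ell\in s+w\mathbb Z$, let $P_\ell=\{\ell\le L_n<\ell+w\}$, and define
\begin{equation}
\widehat\Lambda(X)=\E_s\sum_{\ell\in s+w\mathbb Z}\cG_{\ell-k}\big(\Lambda(P_\ell XP_\ell)\big).
\end{equation}
For $\sigma\in\cS_n$ we have $\widehat\Lambda(\sigma)\le(1+b'2^{-k}\Tr\sigma2^{L_n})\sigma'^\star\le(1+1/n)\sigma'^\star$, as required.

Fix an admissible pair. Put $x=nD^\infty(\rho\|\cS)$, and let $\ell_s$ label the bin that contains $x$. The random grid separates $x$ from a point $y$ with probability at most $|x-y|/w$. Hence $p_s=1-\Tr\rho^{\otimes n}P_{\ell_s}$ satisfies $\E_sp_s\le t/w$. The gentle measurement lemma~\cite{Wilde} says that $\|X-PXP\|_1\le2\sqrt{1-\Tr XP}$ for a state $X$ and a projector $P$. It gives
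\begin{equation}
\big\|\widehat\Lambda(\rho^{\otimes n})-\E_s\,\cG_{\ell_s-k}(\Lambda(\rho^{\otimes n}))\big\|_1\le\E_s\big(2\sqrt{p_s}+p_s\big)\le3\sqrt{t/w}.
\end{equation}
Next, $\ell_s-k\ge x-w-k\ge n'D^\infty(\omega\|\cS')+w$. Markov's inequality gives $\Tr\omega^{\otimes n'}(\id-Q_{\ell_s-k})\le t/w$, and gentle measurement then gives
\begin{equation}
\big\|\cG_{\ell_s-k}(\omega^{\otimes n'})-\omega^{\otimes n'}\big\|_1\le3\sqrt{t/w}.
\end{equation}
The claim follows from these two bounds, the triangle inequality, and contractivity of the trace distance under $\cG_{\ell_s-k}$.
\end{proof}

\clearpage
\appendix

\begin{center}\textbf{\large Appendix}\end{center}

Appendix~\ref{app:A} contains two estimates on i.i.d.\ states that do not involve the free sets. Appendix~\ref{app:B} constructs the observable, first with and then without permutation symmetry. Appendix~\ref{app:C} proves Theorem~\ref{thm:obs} and shows that~\eqref{eq:stein} can fail without continuity.

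\section{Two estimates on families of i.i.d.\ states}\label{app:A}

Schur--Weyl duality gives $\cH^{\otimes n}=\bigoplus_\lambda\cU_\lambda\otimes\cV_\lambda$, where $\lambda_1\ge\dots\ge\lambda_d\ge0$ sum to $n$ and permutations act on $\cV_\lambda$. The permutation-invariant operators are those of the form $\bigoplus_\lambda X_\lambda\otimes\id$. We call a linear combination of the block projectors $\Pi_\lambda$ \emph{central}. Central operators commute with all permutation-invariant ones.

We need three standard facts; see e.g.~\cite{CM}. First, $\dim\cV_\lambda\le n!/\prod_i\lambda_i!$. Second, if $\lambda$ has at most $r$ rows, then
\begin{equation}\label{eq:weyl}
\dim\cU_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}\le(n+1)^{r(r-1)/2+r(d-r)},
\end{equation}
because the factors with $i>r$ equal $1$. In particular, $N\coloneqq\sum_\lambda\dim\cU_\lambda\le(n+1)^{(d-1)(d+2)/2}$. Third, every weight of $\cU_\lambda$ is majorised by $\lambda$. Therefore, if $\rho$ has eigenvalues $p_1\ge\dots\ge p_d$,
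\begin{equation}\label{eq:hw}
\Pi_\lambda\rho^{\otimes n}\le\Big(\prod_ip_i^{\lambda_i}\Big)\Pi_\lambda\le w_\lambda\Pi_\lambda,\qquad w_\lambda\coloneqq\prod_i(\lambda_i/n)^{\lambda_i},
\end{equation}
with $0^0=1$.

The following state is a version of Hayashi's universal state~\cite{Hayashi-univ}, with the maximum likelihood weights of Shtarkov~\cite{Shtarkov}.

\begin{lemma}\label{lem:zeta}
There is a central full-rank state $\zeta_n$ such that $\rho^{\otimes n}\le a_{n,r}\zeta_n$ for every state $\rho$ of rank $r$, and $X\le b_n\zeta_n$ for every permutation-invariant state $X$, where
\begin{equation}
a_{n,r}=e(d+1)\sqrt r\,2^{r-1}(n+1)^{q_r/2},\qquad b_n=(d+1)N .
\end{equation}
\end{lemma}

\begin{proof}
For $1\le r\le d$, let $Z_r=\sum w_\lambda\Pi_\lambda$, summed over the $\lambda$ with at most $r$ rows. If $\rho$ has rank $r$, then~\eqref{eq:hw} shows that $\rho^{\otimes n}$ vanishes on all other blocks and that $\rho^{\otimes n}\le Z_r$. Let $Z_0=\sum_\lambda\Pi_\lambda/\dim\cV_\lambda$. It has full rank and trace $N$, and it dominates every permutation-invariant state. Define
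\begin{equation}
\zeta_n=\frac1{d+1}\sum_{r=0}^d\frac{Z_r}{\Tr Z_r}.
\end{equation}
It remains to bound $\Tr Z_r$ for $r\ge1$. Put $f(j)=j^je^{-j}/j!$. Stirling's bounds give $f(j)\le(j+1)^{-1/2}$ for $j\ge0$, and $1/f(n)\le e\sqrt n$. Since $\lambda_1\ge n/r$,
\begin{equation}
w_\lambda\dim\cV_\lambda\le\frac{\prod_{i=1}^rf(\lambda_i)}{f(n)}\le e\sqrt r\prod_{i=2}^r(\lambda_i+1)^{-1/2}.
\end{equation}
Summing over $\lambda_2,\dots,\lambda_r\in\{0,\dots,n\}$ gives at most $e\sqrt r\,(2\sqrt{n+1})^{r-1}$. Multiply by~\eqref{eq:weyl}, and note that $\frac{r-1}2+\frac{r(r-1)}2+r(d-r)=\frac{q_r}2$.
\end{proof}

The matching lower bound is the familiar count of $\frac12\log n$ bits per parameter~\cite{Rissanen,Hayashi-univ}.

\begin{lemma}\label{lem:holevo}
Let $(\rho_\theta)$ be a continuous family of states indexed by a cube of positive volume in $\mathbb R^q$, with $\theta_i=\Tr\rho_\theta A_i$ for fixed Hermitian $A_1,\dots,A_q$. Let $d\theta$ be the uniform probability measure on the cube. Then
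\begin{equation}
\chi_n\coloneqq S\Big(\int\rho_\theta^{\otimes n}d\theta\Big)-\int S(\rho_\theta^{\otimes n})\,d\theta\ge\frac q2\log n-O(1).
\end{equation}
For each $r\le d$ there is such a family of rank-$r$ states with $q=q_r$.
\end{lemma}

\begin{proof}
We may assume $n\ge q$. Measure each $A_i$ on its own $\lfloor n/q\rfloor$ copies, and let $\hat\theta_i$ be the sample mean. Then $\E(\hat\theta_i-\theta_i)^2=O(1/n)$. Write $h$ for differential entropy, which at fixed second moment is maximised by a Gaussian. By Holevo's bound,
\begin{equation}
\chi_n\ge I(\theta:\hat\theta)\ge h(\theta)-\sum_ih(\theta_i-\hat\theta_i)\ge\frac q2\log n-O(1).
\end{equation}

For the last claim, consider the positive matrices of rank $r$ of the form $\left(\begin{smallmatrix}A&B\\B^\dagger&B^\dagger A^{-1}B\end{smallmatrix}\right)$, with $A$ a Hermitian $r\times r$ matrix near $\id/r$ and $B$ near $0$. Let $\theta$ list the real coordinates of $A$ and $B$ other than $A_{11}$. These are $r^2-1+2r(d-r)=q_r$ linear functions of the matrix. At the base point, the derivative of the trace with respect to $A_{11}$ is $1$. By the implicit function theorem, unit trace determines $A_{11}$ as a continuous function of $\theta$ on a small cube.
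\end{proof}

\section{Construction of the observable}\label{app:B}

\begin{prop}\label{prop:sym}
Assume (A1)--(A4). There is a full-rank permutation-invariant $\sigma_n^\star\in\cS_n$ such that the operator $L_n$ in~\eqref{eq:L} obeys $\Tr\sigma2^{L_n}\le1$ for all $\sigma\in\cS_n$. Moreover, every state $X$ with $X\le a\zeta_n$ satisfies
\begin{equation}\label{eq:dom}
\Tr XL_n\ge D(X\|\cS_n)-\log a,\qquad\{L_n\le\ell\}\,X\,\{L_n\le\ell\}\le a2^\ell\sigma_n^\star\quad\forall\,\ell\in\mathbb R .
\end{equation}
\end{prop}

\begin{proof}
Let $\sigma^\star_n$ minimise $-\Tr\zeta_n\log\sigma$ over the permutation-invariant elements of $\cS_n$. This set is compact and convex, and the function is lower semicontinuous and finite at $\tau^{\otimes n}$. So a minimiser exists. It has full rank because $\zeta_n$ does. Since $\zeta_n$ is central, $2^{L_n}=\zeta_n(\sigma_n^\star)^{-1}$.

Write $\zeta_n=\sum_\lambda z_\lambda\Pi_\lambda$. Let $\sigma\in\cS_n$ be permutation invariant, and put $\sigma_t=(1-t)\sigma_n^\star+t\sigma$. Then $\Tr\zeta_n\ln\sigma_t=\sum_\lambda z_\lambda\ln\det(\sigma_t|_{\Pi_\lambda})$, and optimality gives
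\begin{equation}
0\ge\frac{d}{dt}\Big|_{t=0}\Tr\zeta_n\ln\sigma_t=\Tr\zeta_n(\sigma_n^\star)^{-1}(\sigma-\sigma_n^\star)=\Tr\sigma2^{L_n}-1 .
\end{equation}
An arbitrary $\sigma\in\cS_n$ can be averaged over permutations without leaving $\cS_n$ or changing $\Tr\sigma2^{L_n}$. This proves the first claim.

Next, $\Tr XL_n=D(X\|\sigma_n^\star)-D(X\|\zeta_n)$, and $D(X\|\zeta_n)\le\log a$ by operator monotonicity of the logarithm. Finally, $Q=\{L_n\le\ell\}$, $\zeta_n$, and $\sigma_n^\star$ all commute, so $QXQ\le aQ\zeta_n=aQ2^{L_n}\sigma_n^\star\le a2^\ell\sigma_n^\star$.
\end{proof}

Taking $a=b_n$ gives~\eqref{eq:sym}.

Without (A4), the closest free state need not commute with $\zeta_n$. We then use the functional from the variational formula for the measured relative entropy~\cite{BFT}, a minimax exchange in the spirit of~\cite{BHLP}, and pinching with a rounded spectrum as in~\cite{HY}.

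\begin{prop}\label{prop:gen}
Assume (A1)--(A3), and put $v=n\log(1/c)+2$. There is a Hermitian $L_n$ such that $\Tr\sigma2^{L_n}\le1$ for all $\sigma\in\cS_n$, and
\begin{equation}
\Tr XL_n\ge D(X\|\cS_n)-D(X\|\zeta_n)-\log v-4\qquad\text{for all states }X .
\end{equation}
\end{prop}

\begin{proof}
Let $\varphi(X)$ be the infimum of $\Tr X(\log\zeta_n-\log\sigma)$ over full-rank $\sigma\in\cS_n$. It is finite, concave, and upper semicontinuous, and $\varphi(X)\ge D(X\|\cS_n)-D(X\|\zeta_n)$. For $E>0$, a state $X$, and $\sigma\in\cS_n$, define
\begin{equation}
F(E;X,\sigma)=\Tr X\log E-(\Tr\sigma E-1)\log e-\varphi(X).
\end{equation}
This function is concave and continuous in $E$. It is convex and lower semicontinuous in the pair $(X,\sigma)$, which ranges over a compact convex set. Sion's theorem~\cite{Sion} therefore gives $\sup_E\min_{X,\sigma}F=\min_{X,\sigma}\sup_EF$.

Fix $X$ and $\sigma$. The free state $\bar\sigma=(\sigma+\tau^{\otimes n})/2$ has its spectrum in $[c^n/2,1]$. Round its eigenvalues up to powers of $2$. The resulting operator $\hat\sigma$ has at most $v$ distinct eigenvalues, and $\sigma/2\le\bar\sigma\le\hat\sigma\le2\bar\sigma$. Let $\mathcal P$ be the pinching onto the eigenspaces of $\hat\sigma$, and set
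\begin{equation}
W=\frac12\Big(\mathcal P(X)+\frac{\hat\sigma}{\Tr\hat\sigma}\Big),\qquad E=\frac12W\hat\sigma^{-1}.
\end{equation}
The state $W$ has full rank and commutes with $\hat\sigma$. Hence $E>0$ and $\Tr\sigma E\le2\Tr\hat\sigma E=1$. The pinching inequality gives $X\le2vW$, so
\begin{equation}
\Tr X\log E\ge\Tr X\log X-\log(2v)-\Tr X\log\bar\sigma-2\ge\varphi(X)-\log v-3 .
\end{equation}
The last step uses $\Tr X\log X\ge\Tr X\log\zeta_n$. Thus $\sup_EF\ge-\log v-3$ for every pair $(X,\sigma)$.

By the minimax identity, a single $E>0$ has $F(E;X,\sigma)\ge-\log v-4$ for all pairs. Let $s=\max_{\sigma\in\cS_n}\Tr\sigma E$ and $L_n=\log(E/s)$. Then $\Tr\sigma2^{L_n}\le1$ on $\cS_n$. Evaluating $F$ at a maximising $\sigma$ and using $\log s\le(s-1)\log e$ gives $\Tr XL_n\ge\varphi(X)-\log v-4$.
\end{proof}

\section{Proof of the main testing theorem}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
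Take $L_n$ from Proposition~\ref{prop:sym} if (A4) holds, and from Proposition~\ref{prop:gen} otherwise. Part (a) is contained in those propositions. Part (b) follows from them and Lemma~\ref{lem:zeta}, with
\begin{equation}
C=\log\big(e(d+1)\sqrt d\,2^{d-1}\big)+\log\big(2+\log(1/c)\big)+4 .
\end{equation}

\emph{Part (c).} Abbreviate $D^\infty(\rho)=D^\infty(\rho\|\cS)$. We use the Petz divergence $D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\Tr\rho^\alpha\sigma^{1-\alpha}$ with $\alpha\in(1,2]$ and $\sigma>0$. It is additive, obeys data processing, is continuous in $\rho$, and tends to $D(\rho\|\sigma)$ as $\alpha\to1$~\cite{Tomamichel}.

Fix $\delta>0$ and $\rho_0\in\cK$. By~\eqref{eq:reg}, we can choose $k$, a state $\sigma_k\in\cS_k$, and then $\alpha\in(1,2]$ so that
\begin{equation}\label{eq:nbhd}
D_\alpha(\rho^{\otimes k}\|\sigma_k)<k\big(D^\infty(\rho)+\delta\big)
\end{equation}
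at $\rho=\rho_0$. Mixing in a little of $\tau^{\otimes k}$ lets us take $\sigma_k$ of full rank. Both sides of~\eqref{eq:nbhd} are continuous on $\cK$, so it holds on a neighbourhood of $\rho_0$ in $\cK$. Let $\rho$ lie in that neighbourhood. Write $n=jk+i$ with $0\le i<k$, and let $\sigma=\sigma_k^{\otimes j}\otimes\tau^{\otimes i}\in\cS_n$. Then
\begin{equation}
D_\alpha(\rho^{\otimes n}\|\sigma)\le n\big(D^\infty(\rho)+\delta\big)+k\log(1/c).
\end{equation}

Let $p$ and $p'$ be the distributions of $L_n$ in the states $\rho^{\otimes n}$ and $\sigma$, and put $s=1-1/\alpha$. H\"older's inequality, part (a), and data processing give
\begin{equation}
\E_\rho2^{sL_n}\le\Big(\sum_xp(x)^\alpha p'(x)^{1-\alpha}\Big)^{1/\alpha}\Big(\sum_xp'(x)2^x\Big)^{s}\le2^{sD_\alpha(\rho^{\otimes n}\|\sigma)} .
\end{equation}
Since $y_+\le2^{sy}/s$ for all real $y$, we obtain
\begin{equation}
\E_\rho\big(L_n-nD^\infty(\rho)-n\delta\big)_+\le c^{-ks}/s .
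\end{equation}
Finitely many such neighbourhoods cover $\cK$. So there is a constant $C_\delta$ with $\E_\rho(L_n-nD^\infty(\rho))_+\le n\delta+C_\delta$ for all $n$ and all $\rho\in\cK$. Using $|y|=2y_+-y$, part (b), and~\eqref{eq:reg},
\begin{equation}
\E_\rho\big|L_n-nD^\infty(\rho)\big|\le2n\delta+2C_\delta+\frac{d^2+1}{2}\log(n+1)+C\qquad\forall\,\rho\in\cK .
\end{equation}
Divide by $n$, let $n\to\infty$, and then let $\delta\to0$.

\emph{Part (d).} Put $X=\rho^{\otimes n}$, and let $T$ be an optimal test for $D_H^\e(X\|\cS_n)$. Set
\begin{equation}
\ell=D_H^\e(X\|\cS_n)-\log a_{n,r}-2\log(1/\delta),\qquad Q=\{L_n\le\ell\}.
\end{equation}
By~\eqref{eq:dom}, $\Tr TQXQ\le a_{n,r}2^\ell\Tr T\sigma_n^\star\le\delta^2$. The triangle inequality for the Hilbert--Schmidt norm gives
\begin{equation}
\sqrt{1-\e}\le\big\|\sqrt T\sqrt X\big\|_2\le\big\|\sqrt TQ\sqrt X\big\|_2+\big\|\sqrt T(\id-Q)\sqrt X\big\|_2\le\delta+\sqrt{1-\Tr XQ}.
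\end{equation}
Hence $1-\Tr XQ\ge(\sqrt{1-\e}-\delta)_+^2\ge1-\e-2\delta$. The threshold in (d) is at most $\ell$, so the proof is complete.
\end{proof}

Universal distillation needs only (A1)--(A3). We close by showing that the uniform type I error in~\eqref{eq:stein} needs more.

\begin{prop}\label{prop:counter}
There are a sequence $\cS$ of sets of qubit states satisfying (A1)--(A3) and a set $\cR_1$ such that $\inf_{\rho\in\cR_1}D^\infty(\rho\|\cS)\ge1/4$, while $\beta_{1/8}(\cR_n^{\rm iid}\|\cS_n)\ge1/3$ for infinitely many $n$.
\end{prop}

\begin{proof}
All states will be diagonal. Let $I=\{64,64^2,64^3,\dots\}$. For $k\in I$, let $\sigma_k$ be the uniform distribution on the $k$-bit strings with exactly one $1$, and let $\rho_k$ be the distribution of a bit that equals $1$ with probability $1/(4k)$. Let $\cS_n$ be the convex hull of all ordered tensor products, of total length $n$, of copies of $\tau=\id/2$ and of the $\sigma_j$ with $j\in I$. Then (A1)--(A3) hold. Put $\cR_1=\{\rho_k:k\in I\}$.

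Under $\rho_k^{\otimes k}$, a string has exactly one $1$ with probability at least $3/16$. Thus $\rho_k^{\otimes k}\ge\frac3{16}\sigma_k$. At $n=k$, a test with type I error at most $1/8$ must therefore accept $\sigma_k$ with probability at least $1/3$.

Now fix $k\in I$ and any $n$. For an $n$-bit string $x$, let $|x|$ be its number of ones. Let $z(x)$ count the positions that are an endpoint of an interval of length $32k$ containing at most one $1$. Consider a product generating $\cS_n$ that gives $x$ positive probability. Each of its factors $\sigma_j$ covers exactly one $1$. The factors with $j\le k$ therefore cover at most $k|x|$ positions. Those with $j>k$ have $j\ge64k$, so they cover at most $z(x)$ positions. All other positions carry $\tau$. By convexity,
\begin{equation}
\sigma(x)\le2^{-(n-k|x|-z(x))}\qquad\forall\,\sigma\in\cS_n .
\end{equation}
Under $\rho_k^{\otimes n}$, the mean of $k|x|$ is $n/4$. A given interval of length $32k$ contains at most one $1$ with probability at most $9e^{-7}<1/8$, so the mean of $z(x)$ is at most $n/4$. Since $1/(4k)\le1/256$, we also have $S(\rho_k)<1/4$. Therefore $D(\rho_k^{\otimes n}\|\cS_n)\ge n/2-nS(\rho_k)\ge n/4$.
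\end{proof}

\end{document}
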